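# Regularized Least Squares, Coprime Factors and Uniform Identification of Stabilizable Systems under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Key Words**—Identification; least squares estimation; bounded noise; gap metric; minimax error.

**Abstract**—An ARX model with extra lags is fitted by ridge-regularized least squares under worst-case noise with a known bound $\epsilon$. The system has $p$ outputs, at most $n$ lags and a stabilizability condition number at most $\chi$. It may be unstable or nonminimal, and its initial state is arbitrary. For a pseudorandom binary input, the $\nu$-gap error tends to zero uniformly over this class as $\epsilon\to0$ and the record lengthens. The coefficients converge uniformly to those of the normalized coprime factorization. With tuning to $n$ and $\chi$, a unit-amplitude experiment of polynomial length gives error $O(\chi^{3/2}\sqrt{n(p+\log n\chi)}\,\epsilon)$ for small $\epsilon$. Conversely, for noise bounded in mean square, inputs fixed in advance, $n\ge3$, $\chi\ge104$ and sufficiently small $\epsilon$, every algorithm has worst-case error at least a constant times $\chi^{3/2}\sqrt{np}\,\epsilon$.

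## 1. Introduction

Robust control requires error bounds that hold for every system in a given class and every admissible disturbance (Helmicki *et al.*, 1991). Akçay and Khargonekar (1993) asked how far least squares meets this requirement. For a stable scalar ARX system with a pseudorandom binary input, they showed that the worst-case parameter error vanishes with the noise bound. Their bound involves $1/\lambda$, where $\lambda$ is at most the input power times the square of the smallest Hankel singular value. It is therefore not uniform over their class, in which that singular value decays geometrically with the order and can be arbitrarily small. They pointed out this limitation, and called for modifications of least squares suited to bounded noise and for methods that tolerate undermodeling.

We show that extra lags and a ridge penalty suffice. With an exciting input and a known, small noise bound, one linear regression identifies the system in the $\nu$-gap metric, uniformly over a class that includes unstable and multivariable systems. The quantity $\lambda$ is replaced by a number $\chi$ that measures how well the system could be controlled if it were known. For small noise bounded in mean square and inputs fixed in advance, we also prove a lower bound for all algorithms. It matches the upper bound up to a constant times $(1+p^{-1}\log n\chi)^{1/2}$.

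Worst-case analyses of least squares by Akçay and Hjalmarsson (1994) and Partington and Mäkilä (1995) concern linearly parametrized transfer functions, for which the noise does not enter the regressors. Identification in gap metrics was studied by Tse *et al.* (1993) in the limit of infinite data, and by Date and Vinnicombe (2004) for frequency response data. Recent finite-sample results need further structure. Chen and Hazan (2021) allow adversarial noise but assume a measured state and quantitative controllability. Bakshi *et al.* (2023) assume stochastic noise, no explosive modes, and well-conditioned controllability and observability matrices. Zhang *et al.* (2025) treat unstable partially observed systems using repeated experiments from rest, Gaussian measurement noise and a spectral gap at the unit circle. None of these assumptions is made here.

Two earlier ideas enter the proof. The first is that minimum-norm fitting of an overparametrized model to exact data makes the surplus factors stable (Kumaresan, 1983; for input-output models see Lai and Bernstein, 2024, and arXiv:2512.01238). We need a version that is uniform under noise and near cancellations. The second is a filter constructed by Ostrovskii (2024), which we use to remove arbitrarily large transients.

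### 1.1. Notation

The symbol $z$ denotes both the complex variable and the unit delay. A rational function is *stable* if it has no poles in $|z|\le1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Integrals are taken over the unit circle with normalized measure, and

$$\|H\|_\infty:=\max_{|z|=1}\|H(z)\|,\qquad \|H\|_2^2:=\int\operatorname{tr}HH^*.$$

For a signal $x$ defined on $\{t_0,\dots,N\}$, put $\|x\|_N^2:=N^{-1}\sum_{t=t_0}^N|x(t)|^2$. If $H$ is a polynomial of degree at most $k$, then $Hx$ is defined for $t\ge t_0+k$, and $\|Hx\|_N\le\|H\|_\infty\|x\|_N$ by Parseval's identity.

## 2. Parametric identification of stabilizable systems

The data $y(t)\in\mathbf R^p$, $u(t)\in\mathbf R^m$, $1\le t\le N$, satisfy

$$Ay=Bu+v,\qquad n<t\le N, \tag{2.1}$$

where $A=I+A_1z+\dots+A_nz^n$ and $B=B_1z+\dots+B_nz^n$ are real. The values $y(1),\dots,y(n)$ are arbitrary. The noise may depend on the whole input, and is subject only to

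$$\|v\|_N\le\epsilon. \tag{2.2}$$

In particular, $|v(t)|\le\epsilon$ for all $t$ is sufficient. Put

$$w:=\begin{bmatrix}y\\u\end{bmatrix},\qquad P:=[A,\,-B],\qquad E:=P(0)=[I,\,0],\qquad G:=A^{-1}B.$$

Then (2.1) reads $Pw=v$.

Let $\mathcal P(n,\chi)$ be the set of such $P$ for which some stable real-rational $F$ satisfies

$$PF=I,\qquad \|P\|_\infty\|F\|_\infty\le\chi. \tag{2.3}$$

If $F_y$ and $F_u$ are the two blocks of $F$, then $F$ is the closed-loop map from $v$ to $w$ under the controller $F_uF_y^{-1}$. Thus (2.3) says that some controller, unknown to the experimenter, has a bounded noise gain. Every stabilizable ARX system belongs to $\mathcal P(n,\chi)$ for some $\chi$.

The class of Akçay and Khargonekar consists of scalar systems with $A\ne0$ and $|G|\le M$ in $|z|<\rho$, where $\rho>1$. Taking $F=[1/A,\,0]^T$ shows that it lies in $\mathcal P(n,\chi)$ with $\chi=\sqrt{1+M^2}\,((\rho+1)/(\rho-1))^n$.

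The coefficients of $P$ cannot be estimated uniformly over these classes (see the first remark in Section 3), so we estimate a canonical representative. By the matrix Fejér–Riesz theorem (Rosenblum, 1968), there is a real square polynomial $W$ of degree at most $n$, invertible in $|z|\le1$, with $WW^*=PP^*$ on the circle. Define

$$\Gamma:=W^{-1}P,\qquad Q_*:=W(0)\Gamma,\qquad \Pi:=I-\Gamma^*\Gamma. \tag{2.4}$$

Then $\Gamma\Gamma^*=I$, and $\Pi(z)$ is the orthogonal projection onto $\ker P(z)$ for $|z|=1$. The function $Q_*$ is the normalized left coprime factorization of $G$, rescaled so that $Q_*(0)=E$. It depends only on $G$. Write $Q_*=E-\sum_{k\ge1}\theta_{*k}z^k$ and $\theta_*:=[\theta_{*1},\theta_{*2},\dots]$.

The *$\nu$-gap* between two systems is

$$\delta_\nu(G_1,G_2):=\|\Gamma_1\Pi_2\|_\infty \tag{2.5}$$

if $\det(\Gamma_1\Gamma_2^*)$ has no zeros on the circle and has winding number zero. Otherwise it equals one. We use the following facts (Vinnicombe, 1993, 2001). The function $\delta_\nu$ is a metric. The norm in (2.5) equals

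$$\|(I+G_1G_1^*)^{-1/2}(G_1-G_2)(I+G_2^*G_2)^{-1/2}\|_\infty.$$

The stability margin

$$b(G,K):=\left\|\begin{bmatrix}I\\K\end{bmatrix}(I-GK)^{-1}[I,\,-G]\right\|_\infty^{-1},$$

set to zero if $K$ does not stabilize $G$, satisfies

$$|b(G_1,K)-b(G_2,K)|\le\delta_\nu(G_1,G_2). \tag{2.6}$$

Taking $K=0$ gives the following consequence. If $G$ is stable, $\|G\|_\infty\le M$ and $\delta_\nu(\hat G,G)\le\frac12(1+M^2)^{-1/2}$, then $\hat G$ is stable and

$$\|\hat G-G\|_\infty\le2(1+M^2)\,\delta_\nu(\hat G,G). \tag{2.7}$$

For a given input and an algorithm that returns $\hat G$, the *worst-case error* is

$$e_N(n,\chi,\epsilon):=\sup\delta_\nu(\hat G,G). \tag{2.8}$$

The supremum runs over all $P\in\mathcal P(n,\chi)$, all initial values and all noise satisfying (2.2).

## 3. Pseudorandom inputs and the regularized least squares algorithm

### 3.1. Excitation by Galois sequences

We call $u$ *$(T,\sigma)$-exciting* if every row polynomial $f$ of degree at most $T$ satisfies

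$$\frac1N\sum_{t=T+1}^N|(fu)(t)|^2\ge\sigma^2\|f\|_2^2. \tag{3.1}$$

Let $s_t=\pm1$ be a Galois sequence of period $N_0=2^r-1$. Its correlation over one period is $N_0$ at shifts divisible by $N_0$, and $-1$ at all other shifts (Schroeder, 1986). The *Galois input* of amplitude $C_u$ is

$$u_i(t):=C_u\,s_{t-(i-1)\lfloor N_0/m\rfloor},\qquad 1\le i\le m,\quad 1\le t\le N:=2N_0. \tag{3.2}$$

If $N_0\ge2m(T+1)$, then (3.1) involves $m(T+1)$ distinct shifts of $s$. Their Gram matrix over the last period is $(N_0+1)I-\mathbf 1\mathbf 1^T\ge(N_0/2)I$. Hence (3.2) is $(T,C_u/2)$-exciting.

### 3.2. Main results—uniform convergence and the minimax error

Choose a number of lags $D$ and a constant $\mu>0$. Let $\varphi(t)$ be the column formed from $w(t-1),\dots,w(t-D)$. The estimate is

$$\hat\theta=[\hat\theta_1,\dots,\hat\theta_D]:=\Big(\sum_{t=D+1}^Ny(t)\varphi(t)^T\Big)\Big(\sum_{t=D+1}^N\varphi(t)\varphi(t)^T+N\mu^2I\Big)^{-1}. \tag{3.3}$$

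The model is $\hat Q=[\hat A,\,-\hat B]:=E-\sum_k\hat\theta_kz^k$, with transfer function $\hat G:=\hat A^{-1}\hat B$. We pad $\hat\theta$ with zeros when comparing it with $\theta_*$. Define

$$\zeta:=9n\chi^3e^{-D/(3n\chi)},\qquad \eta:=\frac{\chi\epsilon}{\mu}+\frac{\chi^2\mu}{\sigma}+\zeta. \tag{3.4}$$

All proofs are in the Appendix.

**Theorem 3.1.** *Let the data satisfy (2.1) and (2.2) with $P\in\mathcal P(n,\chi)$. Suppose that $D\ge7np\chi$, that $u$ is $(18npD,\sigma)$-exciting, and that $\eta\le1/(24\chi\sqrt D)$. Then $\hat Q\in\mathcal P(D,3\chi^2)$, and*

$$\|\hat\theta-\theta_*\|\le10\eta,\qquad \delta_\nu(\hat G,G)\le131\sqrt D\,\frac{\mu\eta}{\sigma}. \tag{3.5}$$

The first consequence requires no knowledge of $n$ or $\chi$.

**Corollary 3.2.** *Use the input (3.2), and put $\sigma=C_u/2$, $\mu=\sqrt{\epsilon\sigma}$ and $D=\lfloor\min\{\sqrt N,\sqrt{\sigma/\epsilon}\}\rfloor$. Then, for every $n$ and $\chi$,*

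$$\lim_{\epsilon\to0,\ N\to\infty}e_N(n,\chi,\epsilon)=0,$$

*and $\|\hat\theta-\theta_*\|\to0$ with the same uniformity. On the class of Akçay and Khargonekar, $\hat G$ is eventually stable and $\|\hat G-G\|_\infty\to0$, again uniformly.*

**Theorem 3.3.**

*(i) Let $D=\lceil43n\chi(p+\log n\chi)\rceil$ and $\mu=72\chi^2\sqrt D\,\epsilon$. Use the input (3.2) with $N_0\ge2m(18npD+1)$. If $0<\epsilon\le C_u/(11000\chi^5D)$, then the estimate (3.3) satisfies*

$$e_N(n,\chi,\epsilon)\le800\,\chi\sqrt D\,\frac{\epsilon}{C_u}=O\Big(\chi^{3/2}\sqrt{n(p+\log n\chi)}\;\frac{\epsilon}{C_u}\Big). \tag{3.6}$$

*(ii) Let $n\ge3$ and $\chi\ge104$, and let $\epsilon/C_u$ be below a positive threshold depending only on $n,p,\chi$. For every $N$, every input with $|u_i(t)|\le C_u$ fixed in advance, and every algorithm,*

$$e_N(n,\chi,\epsilon)\ge c\,\chi^{3/2}\sqrt{np}\;\frac{\epsilon}{C_u}, \tag{3.7}$$

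*where $c>0$ is an absolute constant. If the noise is restricted to $|v(t)|\le\epsilon$, the same bound divided by $\sqrt{\log(2N^2)}$ holds for all but a fraction $1/N$ of the inputs with entries $\pm C_u$.*

These results also cover state-space systems with process and measurement noise,

$$x(t+1)=\mathbf Ax(t)+\mathbf Bu(t)+v_x(t),\qquad y(t)=\mathbf Cx(t)+v_y(t),\qquad x(t)\in\mathbf R^{n_x}. \tag{3.8}$$

If (3.8) is stabilizable and detectable, there are gains $\mathbf K,\mathbf L$ and a number $\beta\ge2$ such that, for all $k\ge0$,

$$\|\mathbf B\|,\|\mathbf C\|,\|\mathbf K\|,\|\mathbf L\|\le\beta,\qquad \|(\mathbf A-\mathbf{BK})^k\|,\ \|(\mathbf A-\mathbf{LC})^k\|\le\beta(1-1/\beta)^k. \tag{3.9}$$

**Corollary 3.4.** *Assume (3.9) and $\|v_x\|_N,\|v_y\|_N\le\epsilon_0$. For any initial state, the data satisfy (2.1) and (2.2) for some $P\in\mathcal P(n,\chi)$ with the same transfer function as (3.8), where*

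$$n=n_x\lceil\beta\log3n_x\rceil,\qquad \chi=20\beta^8,\qquad \epsilon=4\beta^4\epsilon_0.$$

*Theorem 3.3(i) therefore applies once $C_u/\epsilon_0$ exceeds a polynomial in $n_x,p,\beta$. The required experiment length and the error per unit of $\epsilon_0/C_u$ are polynomial in $n_x,p,m,\beta$.*

Several remarks explain the scope of these results.

- *Ordinary least squares is not uniformly convergent.* Take $A=1-\alpha z$ with $0<\alpha\le1/(2\rho)$, and $B=b_1z$ with $b_1=\epsilon/(2C_u)$. For small $\epsilon$ these systems lie in the class of Akçay and Khargonekar. The output $y=0$ is consistent with every $\alpha$, so no algorithm recovers $\alpha$ uniformly. The output $y(t)=-b_1\sum_{k\ge0}2^{-k-1}u(t+k)$ is also admissible, with $|v(t)|\le\epsilon$. It satisfies $y(t)=2y(t-1)+b_1u(t-1)$ exactly. Ordinary least squares thus returns an unstable model, however small $\epsilon$ and however large $N$ may be.

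- *Undermodeling.* Suppose that the measured output is the response of $P$ plus $\Delta u+v_y$, where $\Delta$ may be of high order, nonlinear or time-varying. Then $v=A(\Delta u+v_y)$. The theorems bound the distance to $G$ with any $\epsilon\ge\chi(\|\Delta u\|_N+\|v_y\|_N)$ that meets their hypotheses.

- *Control design.* By (2.3), the best margin of $G$ is at least $1/\chi$. Under the hypotheses of Theorem 3.1, $\delta_\nu(\hat G,G)\le131\sqrt D\,\eta^2/\chi^2<1/(2\chi)$. By (2.6), a controller with the best margin for $\hat G$ stabilizes $G$, with a margin within $2\delta_\nu(\hat G,G)$ of the optimum. This is consistent with the hardness result for stabilization of Tsiamis *et al.* (2022), whose basic example has exponentially large $\chi$.

- *Unstable systems.* Their outputs can grow exponentially during an open-loop experiment. The bounds are unaffected by this growth, but do not prevent it. Theorem 3.1 also applies to closed-loop data whenever (3.1) holds.

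## 4. Conclusions

Given a noise bound and an exciting input, extra lags and a ridge penalty make least squares robustly convergent, uniformly over $\mathcal P(n,\chi)$. The data determine the model only up to a left factor, and the penalty selects the factor that normalizes it. In the setting of Theorem 3.3, with small mean-square noise, the error is minimax up to an absolute constant when $p\ge\log n\chi$. For smaller $p$ the loss is at most of order $\sqrt{\log n\chi}$.

The constants and the noise threshold have not been optimized. We have not determined whether a single regression can achieve the same accuracy with only $n$ lags, or how much adaptive inputs can improve on (3.7).

## A. Appendix—Proofs

Fix $P\in\mathcal P(n,\chi)$, $F$ as in (2.3), and $D\ge7np\chi$. Put $\kappa:=\|P\|_\infty$ and $\gamma:=\|F\|_\infty$. Since $EF(0)=I$, we have $\kappa,\gamma\ge1$, so each is at most $\chi$. On the circle $PP^*\ge\gamma^{-2}I$. Hence

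$$\|W\|_\infty=\kappa,\qquad \|W^{-1}\|_\infty\le\gamma,\qquad \|Q_*\|_\infty\le\kappa,\qquad \|W(0)^{-1}\|\le1. \tag{A.1}$$

The last inequality holds because $W(0)^{-1}E=\Gamma(0)$ and $\|\Gamma\|_\infty=1$. Bernstein's inequality gives $\|W'\|_\infty\le n\kappa$. Row polynomials below may have complex coefficients; (3.1) extends to them by taking real and imaginary parts.

**Lemma A.1.** *Let $H$ be the Taylor polynomial of $W(0)W^{-1}$ of degree $D-n$. Then $\|HP-Q_*\|_\infty\le\zeta$ and $\|H\|_\infty\le\chi+\zeta$.*

*Proof.* Define $R$ by $R^n=1+1/(2\chi)$. Then $R^n\le3/2$ and $R-1\ge\log R\ge1/(3n\chi)$. For $|z|=1$ and $1\le s\le R$ we have $\|W'(sz)\|\le n\kappa s^{n-1}$. Therefore

$$\|W(sz)-W(z)\|\le\kappa(R^n-1)\le\frac1{2\gamma}.$$

Thus $\|W^{-1}\|\le2\gamma$ in $|z|\le R$. By Cauchy's estimate, the $k$th coefficient of $W(0)W^{-1}$ has norm at most $2\chi R^{-k}$. Summing over $k>D-n$ gives

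$$\|H-W(0)W^{-1}\|_\infty\le\frac{2\chi R^{n-D}}{R-1}\le\frac\zeta\chi,$$

which implies both claims. ■

**Lemma A.2.** *Every row polynomial $q$ of degree at most $D$ satisfies $\|q\Pi\|_\infty^2\le2D\|q\Pi\|_2^2$.*

*Proof.* Let $d:=\det W$, and let $\vartheta(z):=z^{np}d(1/z)/d(z)$, a Blaschke product of degree $np$. Both $d$ and $d\Gamma=(\operatorname{adj}W)P$ are polynomials of degree at most $np$. On the circle, each entry of $\vartheta q\Pi$ therefore belongs to

$$\{g/d^2:\ g\text{ a polynomial},\ \deg g\le D+2np\}.$$

This is the model space $\mathcal H_2\ominus\Theta\mathcal H_2$ with $\Theta=z^{D+1}\vartheta^2$. Its reproducing kernel has diagonal $|\Theta'(z)|$ on the circle, so its elements satisfy $|f(z)|^2\le|\Theta'(z)|\,\|f\|_2^2$ there (Garcia *et al.*, 2016).

For $|z|=1$ we have $|\vartheta'|=np-2\operatorname{Re}(zd'/d)$ and $|d'/d|=|\operatorname{tr}W^{-1}W'|\le np\chi$. Hence $|\Theta'|\le D+1+6np\chi\le2D$. Summing over the entries completes the proof. ■

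The next lemma is a form of Proposition 2.1 of Ostrovskii (2024).

**Lemma A.3.** *Let $a\ne0$ be a real polynomial and let $J\ge\deg a$. There is a polynomial multiple $\psi$ of $a$, of degree at most $2J$, with $\|\psi\|_\infty\le1$ and $\int(1-|\psi|)=\deg a/(J+1)$.*

*Proof.* Let $\{g_j\}$ be a real orthonormal basis of the multiples of $a$ of degree at most $J$. It has $J+1-\deg a$ elements. Put

$$\psi(z):=\frac1{J+1}\sum_jg_j(z)\,z^Jg_j(1/z).$$

On the circle $|\psi|=(J+1)^{-1}\sum_j|g_j|^2$. This is at most one by Bessel's inequality, and it has the required integral. ■

The central estimate says that any equation which nearly fits the data nearly annihilates $\ker P(z)$. Its proof starts from the classical elimination of the output in excitation arguments (see, for example, Willems *et al.*, 2005).

**Lemma A.4.** *Assume (2.1), (2.2) and $4\chi D\epsilon\le\sigma$, and let $u$ be $(T,\sigma)$-exciting with $T=18npD$. Then every row polynomial $q=[q_y,\,q_u]$ of degree at most $D$ satisfies*

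$$\|q\Pi\|_2\le\frac4\sigma\big(\|qw\|_N+\gamma\epsilon\|q\|_\infty\big), \tag{A.2}$$

*where $qw$ is taken on $D<t\le N$.*

*Proof.* Apply Lemma A.3 with $a=\det A$ and $J=8npD$. Put

$$h:=\psi q_yA^{-1},\qquad f:=\psi q_u+hB.$$

Since $\det A$ divides $\psi$, these are polynomials, with $\deg h\le2J+D+n(p-1)\le T-n$ and $\deg f\le T$. They satisfy

$$\psi q=hP+[0,\,f]. \tag{A.3}$$

Applying (A.3) to $w$ gives $fu=\psi(qw)-hv$ for $T<t\le N$. Hence

$$\sigma\|f\|_2\le\|qw\|_N+\epsilon\|h\|_\infty.$$

Although $A^{-1}$ may be unbounded on the circle, multiplying (A.3) by $F$ gives $h=(\psi q-[0,f])F$. Since $T+1\le4D^2$, we have $\|f\|_\infty\le2D\|f\|_2$, and so

$$\|h\|_\infty\le\gamma\|q\|_\infty+2\gamma D\|f\|_2.$$

As $2\gamma D\epsilon\le\sigma/2$, it follows that

$$\|f\|_2\le\frac2\sigma\big(\|qw\|_N+\gamma\epsilon\|q\|_\infty\big).$$

Next, $P\Pi=0$ and (A.3) give $\|\psi q\Pi\|_2\le\|f\|_2$. Lemmas A.2 and A.3 give

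$$\|(1-|\psi|)q\Pi\|_2^2\le\frac{np}{J+1}\,\|q\Pi\|_\infty^2\le\frac14\|q\Pi\|_2^2.$$

Thus $\|q\Pi\|_2\le\|f\|_2+\frac12\|q\Pi\|_2$, which proves (A.2). ■

**Proof of Theorem 3.1.** The product of the first two terms of $\eta$ is $\chi^3\epsilon/\sigma$, and it is at most $\eta^2\le1/(576\chi^2D)$. Hence Lemma A.4 applies.

Fix a complex unit row $\xi$, and put $q:=\xi\hat Q$, $q_*:=\xi Q_*$ and $q_0:=\xi HP$. Because the normal equations are linear, $q$ minimizes $\|gw\|_N^2+\mu^2\|g\|_2^2$ over the rows $g$ of degree at most $D$ with $g(0)=\xi E$. The row $q_0$ is one of these.

We first show that every such row satisfies

$$\Big|\int(g-q_*)q_*^*\Big|\le\chi^2\|g\Pi\|_2. \tag{A.4}$$

Split $g-q_*$ using $I=FP+(I-FP)$. On the circle $Pq_*^*=WW(0)^T\xi^*$. So $(g-q_*)FPq_*^*$ extends to a stable function that vanishes at zero, and its integral is zero. For the other part, the identities $\Gamma(I-FP)=0$ and $q_*\Pi=0$ give

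$$(g-q_*)(I-FP)q_*^*=g\Pi(I-FP)q_*^*=-g\Pi FPq_*^*.$$

Since $\|FP\|_\infty\le\chi$ and $\|q_*\|_\infty\le\chi$, (A.4) follows.

Put

$$S:=\|q\Pi\|_2,\qquad X^2:=\mu^{-2}\|qw\|_N^2+\|q-q_*\|_2^2.$$

By (A.4), Lemma A.1 and $q_0\Pi=0$,

$$\|q\|_2^2\ge\|q_*\|_2^2+\|q-q_*\|_2^2-2\chi^2S,\qquad \|q_0\|_2^2\le\|q_*\|_2^2+\zeta^2.$$

Also $\|q_0w\|_N=\|\xi Hv\|_N\le2\chi\epsilon$. Comparing the criterion at $q$ and $q_0$ gives

$$X^2\le(2\chi\epsilon/\mu)^2+\zeta^2+2\chi^2S\le4\eta^2+2\chi^2S. \tag{A.5}$$

The polynomial $q-q_0$ has at most $D$ nonzero coefficients, so

$$Z:=\|q-q_*\|_\infty\le\sqrt D\,(X+\zeta)+\zeta\le\sqrt D\,(X+2\eta). \tag{A.6}$$

Now $\gamma\epsilon\|q\|_\infty\le\chi\epsilon(1+Z)\le\mu\eta(1+Z)$ and $\eta\sqrt D\le1/24$. Lemma A.4 therefore yields

$$S\le\frac{4\mu}\sigma\Big(X+\eta+\frac{X+2\eta}{24}\Big)=\frac{\mu}{6\sigma}(25X+26\eta). \tag{A.7}$$

Since $\chi^2\mu/\sigma\le\eta$, (A.5) and (A.7) give $3X^2\le25\eta X+38\eta^2$. Consequently

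$$X\le10\eta,\qquad S\le\frac{46\mu\eta}\sigma,\qquad Z\le12\sqrt D\,\eta\le\frac1{2\chi}.$$

Taking the supremum over $\xi$ gives the parameter bound in (3.5). Together with Lemma A.2, it also gives

$$\|\hat Q-Q_*\|_\infty\le\frac1{2\chi},\qquad \|\hat Q\Pi\|_\infty\le46\sqrt{2D}\,\frac{\mu\eta}\sigma. \tag{A.8}$$

The stable function $F_*:=FWW(0)^{-1}$ satisfies $Q_*F_*=I$ and $\|F_*\|_\infty\le\chi$. By (A.8), $\|\hat QF_*-I\|_\infty\le1/2$. So $F_*(\hat QF_*)^{-1}$ is a stable right inverse of $\hat Q$ with norm at most $2\chi$. Since $\|\hat Q\|_\infty\le3\chi/2$, we obtain $\hat Q\in\mathcal P(D,3\chi^2)$.

Let $\hat\Gamma=\hat W^{-1}\hat Q$ be the normalized factorization of the model. For $0\le s\le1$, the matrix $W(0)+s(\hat Q-Q_*)\Gamma^*$ has smallest singular value at least $1/2$ on the circle. It is constant at $s=0$ and equals $\hat Q\Gamma^*$ at $s=1$. Since $\det\hat W$ has no zeros in the closed disk, $\det(\hat\Gamma\Gamma^*)$ has no zeros on the circle and has winding number zero.

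Finally, $\hat Q\hat Q^*\ge\hat Q\Gamma^*\Gamma\hat Q^*\ge I/4$, so $\|\hat W^{-1}\|_\infty\le2$. Hence $\delta_\nu(\hat G,G)\le2\|\hat Q\Pi\|_\infty$, and (A.8) completes the proof. ■

**Proof of Corollary 3.2.** In the stated limit, $D\to\infty$ and $D\le\sqrt N$. So eventually $D\ge7np\chi$ and the input is $(18npD,\sigma)$-exciting. Moreover, $\mu/\sigma\to0$ and

$$\sqrt D\,\eta\le(\chi+\chi^2)(\epsilon/\sigma)^{1/4}+\sqrt D\,\zeta\to0.$$

The claims follow from Theorem 3.1 and (2.7). ■

**Proof of Theorem 3.3(i).** Take $\sigma=C_u/2$. The first term of $\eta$ equals $1/(72\chi\sqrt D)$, and the restriction on $\epsilon$ makes the second no larger. For the third, put $s:=D/(3n\chi)\ge14.3+9\log n\chi$. Then

$$72\chi\sqrt D\,\zeta=648\sqrt3\,n^{3/2}\chi^{9/2}\sqrt s\,e^{-s}\le1123\,(n\chi)^{9/2}e^{-s/2}<1.$$

Thus $\eta\le1/(24\chi\sqrt D)$, and (3.5) gives $\delta_\nu(\hat G,G)\le393\chi\sqrt D\,\epsilon/\sigma$. ■

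**Proof of Theorem 3.3(ii).** We construct two systems in $\mathcal P(n,\chi)$ that explain the same data. Put

$$k:=\lfloor(n-1)/2\rfloor\ge n/4,\qquad h:=\chi/26\ge4,\qquad r:=1-1/h,\qquad \ell:=pkh.$$

The set $\Omega:=\{\omega:\sin^2k\omega\ge1/2\}$ has normalized measure $1/2$. For $\omega\in\Omega$, define $z_0:=e^{i\omega}$ and

$$a(z):=(1-re^{ik\omega}z^k)(1-re^{-ik\omega}z^k),\qquad \vartheta(z):=\frac{z^{2k+1}a(1/z)}{a(z)}.$$

On the circle, each factor of $a$ has modulus at least $1/h$, and the two factors differ by $2r|\sin k\omega|\ge1$. Hence $1/(2h)\le|a|\le4$ there. Also $|a(z_0)|\le2/h$. The function $\vartheta$ is a real Blaschke product, and on the circle

$$|\vartheta'(z)|=1+k\sum_\pm\frac{1-r^2}{|1-re^{\pm ik\omega}z^k|^2}\le5kh,\qquad |\vartheta'(z_0)|\ge kh. \tag{A.9}$$

*The first system.* Let $\Sigma$ be the $p\times p$ lower shift matrix, and let $e_1$ denote the first unit vector of the appropriate size. Define $P_0$ by

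$$A^{(0)}:=a\,(I-\tfrac12\vartheta\Sigma),\qquad B^{(0)}:=h^{-1}z\,e_1e_1^T.$$

Then $P_0$ is a polynomial of degree at most $n$, with $P_0(0)=E$ and $\|P_0\|_\infty\le6.25$. The inverse of $A^{(0)}$ is stable and has norm at most $4h$. So $P_0\in\mathcal P(n,25h)$. The $j$th entry of $G_0e_1$ is $z(\vartheta/2)^{j-1}/(ha)$. Let the data be the noise-free response of $P_0$ from rest.

*A narrow-band filter.* Put $L:=p|\vartheta'(z_0)|\ge\ell$ and $c_0:=\overline{\vartheta(z_0)}$, and let

$$V(z):=\frac{1-(c_0\vartheta(z))^p}{L(1-\bar z_0z)}.$$

Then $|V(z_0)|=1$. By (A.9) and the maximum principle, for $|s|\le\pi$,

$$|V(e^{i(\omega+s)})|\le\min\{5,\ \pi/(\ell|s|)\}.$$

The square of the right side has normalized integral at most $10/\ell$. Extend $u_1$ by zero outside the record. Parseval's identity and averaging over $\omega\in\Omega$ show that some $\omega\in\Omega$ satisfies

$$\|Vu_1\|_N^2\le20C_u^2/\ell. \tag{A.10}$$

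Fix this $\omega$.

*The second system.* The function $g:=a(1-c_0\vartheta)/(1-\bar z_0z)$ is a polynomial of degree at most $2k$, with $\|g\|_\infty\le20kh$. Let $\Delta^c$ be the row with entries

$$\Delta^c_j:=hL^{-1}(2c_0)^{j-1}zg,\qquad 1\le j\le p.$$

Summing a geometric series gives $\Delta^cG_0e_1=z^2V$. Take either the real or the imaginary parts of all coefficients. Since $G_0$ is real, one of these choices gives a real row $\Delta$ and a real filter $V_0$ with

$$\Delta G_0e_1=z^2V_0,\qquad |V_0(z_0)|\ge\tfrac12,\qquad |(V_0u_1)(t)|\le|(Vu_1)(t)|.$$

Moreover, $\Delta(0)=0$, $\deg\Delta\le n$ and $\|\Delta\|_\infty\le20h2^p$. Define

$$P_1:=P_0+\tau e_1[\Delta,\,0],\qquad \tau:=(\epsilon/C_u)\sqrt{\ell/20}.$$

If $\epsilon/C_u$ is below a threshold depending only on $n,p,\chi$, then $\tau\|\Delta\|_\infty\le1/(400h)$. A Neumann series for $(A^{(0)}+\tau e_1\Delta)^{-1}$ then gives $P_1\in\mathcal P(n,26h)=\mathcal P(n,\chi)$. Also $P_1w=\tau e_1z^2V_0u_1$, so $\|P_1w\|_N\le\epsilon$ by (A.10). Both systems are therefore consistent with the data.

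*Their distance.* The vector $x$ with blocks $G_0(z_0)e_1$ and $e_1$ lies in $\ker P_0(z_0)$ and has $|x|\le3$. At $z_0$,

$$|e_1^TP_1x|\ge\tau/2,\qquad |e_1^TW_1|=|e_1^TP_1|\le3/h.$$

Since $P_1=W_1\Gamma_1$,

$$\delta_\nu(G_1,G_0)\ge\frac{|\Gamma_1(z_0)x|}{|x|}\ge\frac{\tau h}{18}.$$

Any estimate is at distance at least $\tau h/36$ from one of the two systems. This proves (3.7).

For the last assertion, fix any $\omega\in\Omega$ and let the signs of $u_1(t)$ be independent and uniform. We have $\|V_0\|_2^2\le10/\ell$. By Hoeffding's inequality and a union bound,

$$\max_{t\le N}|(V_0u_1)(t)|^2\le20C_u^2\log(2N^2)/\ell$$

with probability at least $1-1/N$. For these inputs the construction applies with $\tau$ divided by $\sqrt{\log(2N^2)}$, and it gives $|(P_1w)(t)|\le\epsilon$ for all $t$. ■

**Proof of Corollary 3.4.** We clear denominators in the observer-based factorization of Nett *et al.* (1984), using a multiplier close to one. Put $\mathbf A_L:=\mathbf A-\mathbf{LC}$ and $k:=\lceil\beta\log3n_x\rceil$, and define

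$$\Phi:=z(I-z\mathbf A_L)^{-1},\qquad \Phi_K:=z(I-z(\mathbf A-\mathbf{BK}))^{-1},\qquad \psi:=\det(I-z^k\mathbf A_L^k).$$

By (3.9), $\|\Phi\|_\infty,\|\Phi_K\|_\infty\le\beta^2$, and the eigenvalues of $\mathbf A_L^k$ have modulus at most $1/(3n_x)$. Hence $|\psi-1|\le e^{1/3}-1<1/2$ in the closed disk. Furthermore,

$$\psi\Phi=z\operatorname{adj}(I-z^k\mathbf A_L^k)\sum_{j=0}^{k-1}z^j\mathbf A_L^j$$

is a polynomial of degree at most $n=n_xk$. Set

$$P:=\psi\,[I-\mathbf C\Phi\mathbf L,\ -\mathbf C\Phi\mathbf B],\qquad F:=\psi^{-1}\begin{bmatrix}I+\mathbf C\Phi_K\mathbf L\\-\mathbf K\Phi_K\mathbf L\end{bmatrix}.$$

Then $P(0)=E$, and $P$ has the transfer function of (3.8). The identity $\Phi_K-\Phi=\Phi(\mathbf{LC}-\mathbf{BK})\Phi_K$ gives $PF=I$. Also $\|P\|_\infty\le4\beta^4$ and $\|F\|_\infty\le5\beta^4$.

Rewrite (3.8) as $(I-z\mathbf A_L)x=z(\mathbf Bu+\mathbf Ly+v_x-\mathbf Lv_y)$, and apply the polynomial $\mathbf C\psi\Phi/z$. For $t>n$ this gives

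$$Pw=\psi(I-\mathbf C\Phi\mathbf L)v_y+\psi\mathbf C\Phi v_x.$$

Therefore $\|Pw\|_N\le\frac32(1+\beta^4+\beta^3)\epsilon_0\le4\beta^4\epsilon_0$. ■
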